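# When recurrent networks predict better than n-grams

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Feder, Merhav, and Gutman, no finite-state machine predicts any sequence better in the long run than n-gram models of high order. This was recently extended to probabilistic and quantum automata. We determine how far it extends to deep recurrent networks with real-valued states. If the states are bounded, then on every individual sequence the gain in log-loss over n-grams is at most the rate at which the network's Jacobians expand volume. For architectures with additive inputs, including tanh networks and selective state-space models, we compute the largest possible gain exactly. It is positive if and only if the Jacobians of some layer have joint spectral radius above one. For linear recurrences, we also treat unbounded states and greedy prediction.

## 1 Introduction

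Predicting the next symbol of a sequence is the task behind data compression, sequential gambling, and language modeling. The oldest models for it are n-gram, or Markov, predictors, which look up the last few symbols in a table. A recurrent network instead updates a vector of real numbers and can retain information for arbitrarily long. Leaving aside size and trainability, one may ask whether this memory ever pays off. Is there a sequence on which a given network has a lower long-run loss than Markov predictors of every order?

For finite-state machines, the answer is no. Ziv and Lempel proved this for compression [30], and Feder, Merhav, and Gutman proved it for prediction [13]. The sequence need not be random, and the machine need not forget. The case of normal sequences goes back to [1, 22].

Later work has looked for the limits of this phenomenon. Real-time counters do not help to compress normal sequences [3], and randomization does not help to bet on them [5], whereas a stack does compress some of them [8]. The result closest to ours is due to Cifuentes, Figueira, Bendersky, and Moron [10]. They show that probabilistic, quantum, and counter automata predict no sequence better than deterministic finite automata.

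For recurrent networks, the two extremes are understood. Networks with fading memory can be truncated to a finite context [7, 18], but this excludes the models designed to track a state indefinitely [14, 26]. At the other end, suitable networks simulate stacks [25]. One can also count the states available in finite precision, as in [16], but the resulting bounds grow with the precision. For random sources, short contexts suffice if the mutual information between past and future is bounded [23], or under assumptions on a hidden transition kernel [24]. To our knowledge, it has remained open which recurrent architectures can beat Markov predictors, and by how much.

In this paper, we answer this question. We prove that *a network with bounded states can gain $\varepsilon$ nats per symbol over Markov predictors only if its gradients expand volume at rate at least $\varepsilon$*. The bound holds for every sequence and every depth, even if the weights are fitted in hindsight. For architectures with additive inputs, *the largest possible gain is given exactly by a joint spectral radius*. With bounded states, the transition matrices of Mamba [15] and DeltaNet [29] allow no gain, while those of RWKV-7 [20] do. Probabilistic and quantum automata are linear special cases.

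The proofs use the stationary limit laws of a run. These are stochastic solutions in the sense of Ortega and Rossmannek [19], and the gain is controlled by their failure to be causal in the sense of that work. We bound this failure with the partition argument behind Ruelle's inequality [21]. The bound is related to the invariance principle of Ledrappier [17] and Avila and Viana [2], which concerns invertible maps. The matching construction uses the volume count behind the data-rate theorem of control theory [27].

Sections 2 and 3 state the results on individual networks and on architectures. Section 4 develops the tools on stationary solutions, and Section 5 contains the postponed proofs. Section 6 concludes, and Appendix A supplies two probabilistic lemmas.

### Conventions

Logarithms are natural. We write $u_s^t=(u_s,\dots,u_t)$ for blocks of a sequence, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{spr}$ for the spectral radius.

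A square matrix $A$ induces a map $\wedge A$ on the full exterior algebra, and $\wedge(AB)=(\wedge A)(\wedge B)$. In terms of the singular values $\sigma_i$ and eigenvalues $\lambda_i$ of $A$,
$$\|{\wedge A}\|=\prod_i\max\{1,\sigma_i\},\qquad \mathrm{spr}(\wedge A)=\prod_i\max\{1,|\lambda_i|\}.$$
The joint spectral radius of a bounded set $\mathcal A$ of matrices is
$$\rho(\mathcal A)=\lim_{m\to\infty}\ \sup_{A_1,\dots,A_m\in\mathcal A}\|A_m\cdots A_1\|^{1/m}.$$

## 2 Recurrent predictors

Fix a sequence $u=(u_t)_{t\ge1}$ over a finite alphabet $\mathcal U$. A **recurrent network** with $L$ layers has states $x_t=(x_t^1,\dots,x_t^L)\in\mathbb R^d$, where $x_t^l\in\mathbb R^{d_l}$ and
$$x_t^l=f^l\big(x_{t-1}^l,\;x_t^{<l},\;u_t\big).\tag{1}$$
Here $x_t^{<l}$ collects the states of the lower layers. The network predicts $u_{t+1}$ by $y_t=h(x_t,u_{t-p+1}^t)$. The readout $h$ takes values in a topological space $\mathcal Y$ and may consult a fixed number $p$ of recent symbols. For $t\le0$, the symbol $u_t$ is a fixed letter.

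**Assumption 2.1.** The maps $f^l$ and $h$ are continuous. The derivative of $f^l$ in its first argument exists and is jointly continuous in all arguments.

**Example 2.2.** Stacks of tanh, GRU, LSTM, and linear recurrent layers are admissible, with arbitrary continuous feed-forward blocks in between. A buffer of recent outputs of the lower layers is a layer with nilpotent derivative. Hence convolutions and sliding-window attention are covered as well.

### 2.1 The advantage over Markov predictors

A loss is a continuous map $\ell\colon\mathcal Y\times\mathcal U\to[0,\infty)$. The **log-loss** is $\ell(y,a)=-\log y(a)$ on strictly positive probability vectors. The **error rate** is $\ell(y,a)=1-y(a)$ on all probability vectors. The average loss of the network is
$$\mathcal L_n=\frac1n\sum_{t=0}^{n-1}\ell(y_t,u_{t+1}).$$
A **Markov predictor of order $k$** chooses $y_t$ as a function of the last $\min\{k,t\}$ symbols. Let $\mathcal M_n^k$ be the infimum of the average losses of these predictors on $u_1^n$. It is non-increasing in $k$.

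**Definition 2.3.** The **advantage** of the network on $u$ is
$$\mathrm{Adv}=\lim_{k\to\infty}\ \limsup_{n\to\infty}\ \big(\mathcal M_n^k-\mathcal L_n\big).$$

We allow the initial state $x_0$ to depend on the horizon $n$ and suppress this in the notation. The network has **bounded states** on $u$ if one compact set contains $x_0,\dots,x_n$ for every $n$. Weights from a compact set can be stored in a constant bottom layer. Our upper bounds in Theorems 2.5 and 3.1 therefore cover weights chosen in hindsight for each prefix. In contrast, all our constructions use a fixed initial state and remain valid with $\liminf$ in Definition 2.3.

The readouts in our constructions for the log-loss are **smoothed**, meaning that they are mixed with the uniform distribution with a small weight $\eta>0$. This raises the loss by at most $-\log(1-\eta)$. It also makes the loss bounded, so that any $o(n)$ steps can be ignored.

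### 2.2 Exploding gradients

Let $J_t^l$ be the derivative of $f^l$ in its first argument at step $t$ of (1). Products of these matrices are the gradients computed by backpropagation through time within a layer.

**Definition 2.4.** The **expansion rate** of the network on $u$ is
$$\chi=\inf_{m\ge1}\ \limsup_{n\to\infty}\ \frac1{mn}\sum_{t=0}^{n-m}\sum_{l=1}^L\log\big\|{\wedge}(J^l_{t+m}\cdots J^l_{t+1})\big\|.$$

**Theorem 2.5.** *Suppose the network has bounded states on $u$. Then $\mathrm{Adv}\le\chi$ for the log-loss, and $\mathrm{Adv}\le\sqrt{\chi/2}$ for every loss with values in $[0,1]$.*

Only the trajectory on the given sequence enters the bound, and no forgetting is assumed. The Lempel–Ziv code has asymptotic rate at most $\lim_k\limsup_n\mathcal M_n^k$ for the log-loss [30]. Hence it compresses $u$ at least as well as every network with bounded states and $\chi=0$.

**Example 2.6.** The first bound is sharp. Let $\mathcal U=\{0,1,\bar0,\bar1\}$. A bit $w$ acts by $x\mapsto(x+w)/2$, and a barred bit $\bar w$ acts by $x\mapsto2x-w$. This is a stack, as in [25]. In round $i$, feed $i$ independent fair bits, followed by their barred copies in reverse order. From any initial state, the states are bounded and $\chi=\frac12\log2$. Applying Lemma A.1 to the unbarred and the barred times separately gives $\liminf_n\mathcal M_n^k\ge\log2$ for all $k$, almost surely.

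If the bits left on the stack are $w_1,\dots,w_j$, listed from the top, then $x=\sum_{s\le j}w_s2^{-s}+2^{-j}x_0$. After an unbarred letter, let the readout predict a fair unbarred bit. After a barred letter, let it predict $\bar1$ for $x\ge\frac12+\varepsilon$ and $\bar0$ for $x\le\frac12-\varepsilon$, interpolating in between. By the law of large numbers, these predictions of barred bits are correct outside a set of times of upper density $O(\varepsilon)$. Taking first $\eta$ and then $\varepsilon$ small brings the advantage arbitrarily close to $\chi$.

Here $J_t\cdots J_1\le1$ for all $t$. The sliding windows in Definition 2.4 therefore cannot be replaced by the Lyapunov exponents of the whole run.

## 3 Recurrent architectures

We now consider layers with additive inputs,
$$x_t^l=\varphi^l\big(x^l_{t-1},\,\theta^l(x_t^{<l},u_t)\big)+b^l(x_t^{<l},u_t).\tag{2}$$
An **architecture** is a list of transition maps $\varphi^l\colon\mathbb R^{d_l}\times\Theta_l\to\mathbb R^{d_l}$, where $\Theta_l$ is a subset of a Euclidean space. We assume that $\varphi^l$ and $\partial_x\varphi^l$ are continuous and that the set of Jacobians
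$$\mathcal A_l=\{\partial_x\varphi^l(x,\theta):x\in\mathbb R^{d_l},\ \theta\in\Theta_l\}$$
is bounded. A network with this architecture is obtained by choosing the alphabet, the continuous gates $\theta^l$ and $b^l$, the readout, and the initial state. The architecture is **linear** if $\Theta_l=\mathcal A_l$ and $\varphi^l(x,A)=Ax$. The gates and the readout of a linear network may be nonlinear.

### 3.1 The largest advantage

**Theorem 3.1.** *Fix an architecture. The supremum of the log-loss advantage, over all networks with this architecture and all sequences on which they have bounded states, equals*
$$\sum_{l=1}^L\log\rho(\wedge\mathcal A_l).$$
*It is positive if and only if $\rho(\mathcal A_l)>1$ for some $l$. Otherwise, the advantage is also non-positive for every bounded loss.*

**Example 3.2.** (i) Written in pre-activations, a tanh layer is $x\mapsto W\tanh(x)+b$. Its Jacobians are the matrices $WD$ with $D$ diagonal with entries in $(0,1]$. If $W$ is normal, then $\|{\wedge}(WD)\|\le\|{\wedge W}\|=\mathrm{spr}(\wedge W)$. The largest advantage is then $\sum_i\log\max\{1,|\lambda_i(W)|\}$.

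(ii) The diagonal transition matrices of [15], the generalized Householder matrices of [14, 29], and their products [26] have norm at most one. With bounded states, these models have no positive advantage at any depth.

(iii) The expected error of a probabilistic automaton is a linear readout of its state distribution, which evolves by stochastic matrices. The same holds for density matrices and quantum channels. All products are bounded, so we recover the corresponding conclusions of [10].

(iv) Up to transposition, RWKV-7 [20] uses the matrices $\mathrm{diag}(w)-\kappa(a\odot\kappa)^\top$ with $|\kappa|=1$. Their products can be unstable; see also [26]. Indeed, let $A$ be given by $w=(1,1)$, $a=(1,0)$, $\kappa=(1,2)/\sqrt5$, and obtain $A'$ by exchanging the coordinates. Then
$$A'^{\,j}A^j\longrightarrow\begin{pmatrix}1&-2\\0&0\end{pmatrix}\begin{pmatrix}0&0\\-2&1\end{pmatrix}=\begin{pmatrix}4&-2\\0&0\end{pmatrix}.$$
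So some finite product has spectral radius above one. This persists when the entries of $w$ and $a$ are moved slightly into $(0,1)$. These matrices therefore allow a positive advantage.

**Remark 3.3.** Whether a finite set of rational matrices satisfies $\rho\le1$ is undecidable [6]. By Theorem 3.1, so is the question whether a linear architecture can beat Markov predictors with bounded states.

The construction for Theorem 3.1 draws its information from the digits of the initial state. If the architecture can also contract, then the information can come from the sequence itself, as in Example 2.6.

**Theorem 3.4.** *Consider a one-layer linear architecture with $\rho(\mathcal A)>1$, and suppose $\mathcal A$ contains an invertible matrix of spectral radius below one. Then there are a network with this architecture and a sequence on which, from every initial state, the states are bounded and the log-loss advantage is positive.*

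### 3.2 Unbounded states

Counters alone do not help finite automata [10]. In a network, however, a counter can amplify a small signal. For this reason, boundedness cannot be dropped from Theorem 2.5.

**Example 3.5.** Let $\mathcal U=\{\#,0,1,\bar0,\bar1\}$, and start from the zero state. The first layer holds a counter $c_t=c_{t-1}+1$ and a scale $s_t$, which equals $1$ if $u_t=\#$ and $s_{t-1}/3$ otherwise. The second layer holds a number $q_t$. It adds $2ws_t$ on a bit $w$, subtracts $2ws_t$ on $\bar w$, and is unchanged on $\#$. All transition matrices are diagonal with entries in $\{0,\frac13,1\}$, so $\chi=0$.

Feed rounds $\#w_1\cdots w_m\#\bar w_1\cdots\bar w_m$ with independent fair bits. Each round returns $q$ to zero. After $j<m$ barred letters, $s=3^{-j}$ and $q=\sum_{i>j}2w_i3^{-i}$. Hence $q-s/2\ge s/6$ if $w_{j+1}=1$, and $q-s/2\le-s/6$ otherwise.

After a barred letter, let the readout choose between $\bar1$ and $\bar0$ with log-odds $c\,(q-s/2)$. After other letters, let it predict a fair unbarred bit. If round $i$ has $m=\lceil\frac12\log_3(i+1)\rceil$, then the log-odds diverge with the correct sign. After smoothing, Lemma A.1 gives $\mathrm{Adv}\ge\frac12\log2+\log(1-\eta)$ almost surely.

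The copied blocks in this example have logarithmic length. The next theorem shows that one cannot do better when $\rho\le1$.

**Theorem 3.6.** *Consider a linear network with $\rho(\mathcal A_l)\le1$ for all $l$, a fixed initial state, and a readout $\mathrm{softmax}\circ g$. Suppose the Lipschitz constants of the gates and of the logits $g$ on the ball of radius $R$ grow at most polynomially in $R$. Then there is a constant $C$ with the following property. For all $2\le k\le n$, a single Markov predictor of order $k$ has average log-loss at most*
$$\mathcal L_n+C\,\frac{\log n}{k}$$
*on every sequence of length $n$. If the set of reachable states is bounded, then $\log n$ can be replaced by $\log k$.*

The order $\log n$ of the context is necessary. In Example 3.5, give all rounds the length $m=\lfloor\frac12\log_3n\rfloor$. Each bit is then independent of the preceding $m$ symbols. Any fixed predictor of order $k\le m$ has expected loss at least $\log2-o(1)$, while the network has loss close to $\frac12\log2$. The same argument with a single round of Example 2.6 shows that a context of order $n$ can be necessary when $\rho>1$.

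### 3.3 Greedy prediction

A **greedy** predictor guesses a letter $a$ that maximizes $g_a(x_t,u_{t-p+1}^t)+\beta_a$, where $g$ are the logits and $\beta\in\mathbb R^{\mathcal U}$ is a bias. This readout is discontinuous, so arbitrarily faint traces of the past can decide the guess.

We restrict to maps that are definable in an o-minimal structure [11]. This includes all maps built from arithmetic, maxima, exponentials, and logarithms [28].

**Theorem 3.7.** *Consider a linear network with $\rho(\mathcal A_l)<1$ for all $l$ whose gates and logits are locally Lipschitz and definable. There is a countable set $B\subseteq\mathbb R$ with the following property. If $\beta_a-\beta_{a'}\notin B$ for all $a\ne a'$, then the greedy predictor has $\mathrm{Adv}\le0$ for the error rate, from every fixed initial state and on every sequence.*

**Example 3.8.** Neither the strict inequality nor the exceptional set can be removed. Drop the counter from Example 3.5. After a barred letter, use the logits $g_{\bar1}=q-s/2$ and $g_{\bar0}=0$. After other letters, use $g_0=0$. Set all remaining logits to $-10$.

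For any $\beta\in[-1,1]^{\mathcal U}$, start from $q_0=\beta_{\bar0}-\beta_{\bar1}$. Almost surely, the greedy error rate tends to $1/4$. The best Markov error rate of each order tends to $1/2$, by the law of large numbers on the unbarred and the barred times.

Now add a bottom layer $e_t=e_{t-1}/2$ with $e_0=1$, and store $e_ts_t$ and $e_tq_t$ in place of $s_t$ and $q_t$. All transition coefficients then lie in $\{0,\frac16,\frac12\}$, while the guesses for $\beta=0$ are unchanged.

## 4 On stationary solutions

### 4.1 Limit laws

Suppose the states lie in a compact set $K$. For each horizon $n$, extend the run to a point $(x_t,u_t)_{t\in\mathbb Z}$ of the compact space $\Omega=(K\times\mathcal U)^{\mathbb Z}$, choosing $x_t$ arbitrarily for $t\notin[0,n]$. Let $\nu_n$ be the uniform distribution on the shifts of this point by $0,\dots,n-1$. The set $\mathcal S$ of weak limit points of $(\nu_n)$ is non-empty and compact.

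Under each $\mu\in\mathcal S$, the coordinate process $(X_t,U_t)$ is stationary. It satisfies (1) almost surely, because (1) at a fixed time is a closed condition whose $\nu_n$-probability tends to one. With $H$ denoting Shannon entropy, define the **anticipation** of $\mu$ by
$$I(\mu)=H(U_1\mid U_{\le0})-H(U_1\mid X_{\le0},U_{\le0}).$$
It vanishes exactly when the past states are conditionally independent of the next input given the past inputs. This is the stationary form of the causality studied in [19].

**Proposition 4.1.** *For the log-loss, $\mathrm{Adv}\le\sup_{\mu\in\mathcal S}I(\mu)$. For a loss with values in $[0,1]$, $\mathrm{Adv}\le\sup_{\mu\in\mathcal S}\sqrt{I(\mu)/2}$.*

*Proof.* Write $Y=h(X_0,U_{1-p}^0)$. For a probability measure $\nu$ on $\Omega$, let
$$D_k(\nu)=\inf_{\psi\colon\mathcal U^k\to\mathcal Y}\mathbb E_\nu\,\ell\big(\psi(U_{1-k}^0),U_1\big)-\mathbb E_\nu\,\ell(Y,U_1).$$
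As an infimum of continuous functions, $D_k$ is upper semicontinuous. It is non-increasing in $k$, and $\mathcal M_n^k-\mathcal L_n\le D_k(\nu_n)$. Hence there are $\mu_k\in\mathcal S$ with $D_j(\mu_k)\ge D_k(\mu_k)\ge\mathrm{Adv}$ for all $j\le k$. A cluster point $\mu\in\mathcal S$ of $(\mu_k)$ satisfies $D_j(\mu)\ge\mathrm{Adv}$ for all $j$.

For the log-loss, the infimum in $D_j(\mu)$ equals $H(U_1\mid U_{1-j}^0)$, which tends to $H(U_1\mid U_{\le0})$. Since $\mathbb E\,\ell(Y,U_1)\ge H(U_1\mid X_{\le0},U_{\le0})$, we obtain $\mathrm{Adv}\le I(\mu)$.

Now let $0\le\ell\le1$. Let $\pi$ and $\pi'$ be the conditional laws of $U_1$ given $U_{\le0}$ and given $(X_{\le0},U_{\le0})$, respectively. The function $r(\pi)=\inf_y\sum_a\pi(a)\ell(y,a)$ is 1-Lipschitz in total variation. By martingale convergence, the infimum in $D_j(\mu)$ tends to $\mathbb E\,r(\pi)$. Also, $\mathbb E\,\ell(Y,U_1)\ge\mathbb E\,r(\pi')$. The inequalities of Pinsker and Jensen give
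$$\mathrm{Adv}\le\mathbb E\,d_{\mathrm{TV}}(\pi,\pi')\le\sqrt{\tfrac12\,\mathbb E\,\mathrm{KL}(\pi'\,\|\,\pi)}=\sqrt{I(\mu)/2}.\qquad\square$$

### 4.2 The anticipation added by one layer

Let $(U_t,Z_t,X_t)_{t\in\mathbb Z}$ be stationary, with $U_t\in\mathcal U$ and with $Z_t$ and $X_t\in\mathbb R^d$ in compact sets. Suppose that $Z_t$ is a fixed continuous function of $(Z_{t-1},U_t)$ and that $X_t=f(X_{t-1},Z_t,U_t)$, with $f$ as in Assumption 2.1. Let $J_t=\partial_xf(X_{t-1},Z_t,U_t)$ and
$$\mathcal F_t=\sigma(U_s,Z_s:s\le t),\qquad\mathcal G_t=\mathcal F_t\vee\sigma(X_s:s\le t).$$

**Proposition 4.2.** *For every $m\ge1$,*
$$H(U_1\mid\mathcal F_0)-H(U_1\mid\mathcal G_0)\le\frac1m\,\mathbb E\log\|{\wedge}(J_m\cdots J_1)\|.$$

*Proof.* Up to null sets, the recursions give $\mathcal F_t=\mathcal F_0\vee\sigma(U_1^t)$ and $\mathcal G_t=\mathcal G_0\vee\sigma(U_1^t)$ for $t\ge1$. By the chain rule and stationarity,
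$$H(U_1^t\mid\mathcal F_0)=t\,H(U_1\mid\mathcal F_0),\qquad H(U_1^t\mid\mathcal G_0)=t\,H(U_1\mid\mathcal G_0).\tag{3}$$

Let $\delta=2^{-i}$, and let $Q_j$ be the dyadic cube of side $\delta$ that contains $X_{jm}$. It takes finitely many values. Reveal first $Q_{-i}^0$, and then alternately a block of $m$ inputs and the next cube. The chain rule and stationarity yield
$$H(U_1^{Nm}\mid\mathcal F_0)\le H(Q_{-i}^0)+N\,H(U_1^m\mid\mathcal F_0,Q_{-i}^0)+N\,H(Q_1\mid\mathcal F_m,Q_0).$$
Dividing by $N$, letting $N\to\infty$, and using (3), we find
$$m\,H(U_1\mid\mathcal F_0)\le H(U_1^m\mid\mathcal F_0,Q_{-i}^0)+H(Q_1\mid\mathcal F_m,Q_0).\tag{4}$$

As $i\to\infty$, the sigma-algebras $\mathcal F_0\vee\sigma(Q_{-i}^0)$ increase to $\mathcal F_0\vee\sigma(X_{jm}:j\le0)$. This equals $\mathcal G_0$, since the recursion determines the intermediate states. By martingale convergence and (3), the first term on the right of (4) tends to $m\,H(U_1\mid\mathcal G_0)$.

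For the second term, write $X_m=F(X_0)$, where the map $F$ is determined by $(Z_1^m,U_1^m)$. Then $DF(X_0)=J_m\cdots J_1$. Denote its singular values by $\sigma_1,\dots,\sigma_d$. By uniform continuity of the derivative on compact sets, for all $\delta$ below a deterministic threshold,
$$|F(x)-F(X_0)-DF(X_0)(x-X_0)|\le\delta\qquad\text{for all }x\in\overline{Q_0}.$$
Every cube that meets $F(\overline{Q_0})$ thus lies within distance $(1+\sqrt d)\delta$ of an ellipsoid with semi-axes $\sqrt d\,\delta\sigma_j$. All these cubes fit into a box with sides $6\sqrt d\,\delta\max\{1,\sigma_j\}$. Their number is therefore at most $(6\sqrt d)^d\|{\wedge}(J_m\cdots J_1)\|$.

This collection of cubes is determined by $\mathcal F_m$ and $Q_0$, and it contains $Q_1$. So (4) gives
$$m\big(H(U_1\mid\mathcal F_0)-H(U_1\mid\mathcal G_0)\big)\le d\log(6\sqrt d)+\mathbb E\log\|{\wedge}(J_m\cdots J_1)\|.$$
Apply this with $jm$ in place of $m$. By submultiplicativity and stationarity, the expectation grows by at most the factor $j$. Dividing by $jm$ and letting $j\to\infty$ removes the constant. $\square$

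## 5 Proofs of results on recurrent predictors

### 5.1 Proofs for bounded states

*Proof of Theorem 2.5.* Fix $\mu\in\mathcal S$ and $m\ge1$. Apply Proposition 4.2 to each layer, with $X^l$ in the role of $X$ and $X^{<l}$ in the role of $Z$. The left-hand sides telescope, so
$$I(\mu)\le\frac1m\sum_l\mathbb E_\mu\log\|{\wedge}(J_m^l\cdots J_1^l)\|.$$
The integrands are continuous on $\Omega$. The right-hand side is therefore a subsequential limit of the averages in Definition 2.4. Hence $I(\mu)\le\chi$, and Proposition 4.1 applies. $\square$

*Proof of Theorem 3.1.* Let $\Lambda=\sum_l\log\rho(\wedge\mathcal A_l)$. Since $J_t^l\in\mathcal A_l$, we have $\chi\le\Lambda$, and Theorem 2.5 gives the upper bounds. The criterion for $\Lambda>0$ follows from
$$\max\{1,\|A\|\}\le\|{\wedge A}\|\le\max\{1,\|A\|\}^d.$$
It remains to approach $\Lambda$ from below. If $\Lambda=0$, a one-letter alphabet suffices. So let $0<\varepsilon<\Lambda$.

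*The network.* By the Berger–Wang theorem [4], the joint spectral radius of a bounded set is the supremum of $\mathrm{spr}(A_m\cdots A_1)^{1/m}$ over all finite products. Apply this to each $\wedge\mathcal A_l$, and take powers to reach a common, arbitrarily large length $m\ge2$. Writing $\varphi=(\varphi^1,\dots,\varphi^L)$, we obtain block-diagonal matrices $A_j=\partial_x\varphi(\bar x_j,\theta_j)$ whose product $E=A_m\cdots A_1$ satisfies
$$\log\mathrm{spr}(\wedge E)\ge m(\Lambda-\varepsilon).$$

Put $\bar x_{m+1}=\bar x_1$ and $T_j(x)=\varphi(x,\theta_j)-\varphi(\bar x_j,\theta_j)+\bar x_{j+1}$. For $\delta>0$, let
$$F(\xi)=\big(T_m\circ\dots\circ T_1(\bar x_1+\delta\xi)-\bar x_1\big)/\delta.$$
Then $DF\to E$ uniformly on $[0,1]^d$ as $\delta\to0$.

The alphabet consists of letters $c_1,\dots,c_{m-1}$ and the finitely many integer vectors $z=\lfloor F(\xi)\rfloor$ with $\xi\in[0,1)^d$. The letter $c_j$ acts by $T_j$, and $z$ acts by $T_m-\delta z$. This is a network of the form (2).

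From a state $\bar x_1+\delta\xi$ with $\xi\in[0,1)^d$, feed the block $c_1\cdots c_{m-1}z$ with $z=\lfloor F(\xi)\rfloor$. This replaces $\xi$ by $F(\xi)-z\in[0,1)^d$. Iterating defines a sequence on which the states are bounded.

*The readout.* Each $c_j$ is determined by the preceding letter. After $c_{m-1}$, in state $x$, let the readout give $z$ the probability
$$\prod_{i=1}^d\max\big\{0,\,1-|\zeta_i-z_i-\tfrac12|\big\},\qquad\zeta=(T_m(x)-\bar x_1)/\delta.$$
These numbers are continuous in $x$ and sum to one over $z\in\mathbb Z^d$. Any mass outside the alphabet goes to $c_1$. The true letter $\lfloor\zeta\rfloor$ receives at least $2^{-d}$. After smoothing,
$$\limsup_n\mathcal L_n\le\frac{d\log2}{m}-\log(1-\eta).\tag{5}$$

*The Markov loss.* Split $\mathbb R^d=V\oplus V'$ into the $E$-invariant subspaces for the eigenvalues of modulus above one and at most one. Let $\mathrm{pr}$ be the projection onto $V$ along $V'$. For this step, choose Euclidean norms on $V$ and $V'$ and numbers $\kappa>\kappa'>1$ such that $|Ev|\ge\kappa|v|$ on $V$ and $|Ev'|\le\kappa'|v'|$ on $V'$. Take $\delta$ so small that $F-E$ is $\gamma$-Lipschitz on the unit cube for the norm $\max\{|v|,|v'|\}$, where $\gamma=\frac12\min\{1,\kappa-\kappa'\}$.

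Call a set *flat* if every difference $v+v'$ of two of its points satisfies $|v'|\le|v|$. Let $S\subseteq[0,1)^d$ be flat. If two of its points differ by $v+v'$ and their images under $F$ differ by $w+w'$, then
$$|w|\ge(\kappa-\gamma)|v|,\qquad|w'|\le(\kappa'+\gamma)|v|,\qquad|E^{-1}w|\ge|v|/2,$$
where $E^{-1}$ is the inverse on $V$. By the first two inequalities, $F(S)$ is flat. By the third, $\mathrm{pr}\,S$ is a 2-Lipschitz image of $E^{-1}\mathrm{pr}\,F(S)$. Since $|\det(E|_V)|=\mathrm{spr}(\wedge E)$, the outer Lebesgue measure on $V$ satisfies
$$\mathrm{vol}(\mathrm{pr}\,S)\le\frac{2^d}{\mathrm{spr}(\wedge E)}\,\mathrm{vol}(\mathrm{pr}\,F(S)).\tag{6}$$

Draw the initial $\xi$ uniformly from the slice of the unit cube through its center parallel to $V$. The points of the slice that produce $N$ given blocks form a flat set. Its successive images under the maps $F-z$ are flat and stay in the unit cube. By (6), the $N$ blocks have probability at most $C\,(2^d/\mathrm{spr}(\wedge E))^N$, with $C$ independent of $N$.

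Lemma A.1 now gives, almost surely and for all $k$,
$$\liminf_n\mathcal M_n^k\ge\Lambda-\varepsilon-\frac{d\log2}{m}.$$
Together with (5), this brings the advantage arbitrarily close to $\Lambda$. $\square$

*Proof of Theorem 3.4.* Let $P\in\mathcal A$ be invertible with $\mathrm{spr}(P)<1$, and take $\alpha$ and $K_0$ from Lemma A.2. By the Berger–Wang theorem, some product $E=A_m\cdots A_1$ has $\lambda:=\log\mathrm{spr}(E)>0$. After passing to a power, $m\ge2$ and $\alpha\lambda>d\log2$. Choose an integer $K>K_0\lambda$ with
$$\|P^K\|\max\{1,\|A_1\|,\dots,\|A_m\|\}^m\le\tfrac12.\tag{7}$$

Use the letters and the readout of the previous proof with $\bar x_j=0$ and $\delta=1$, so that $F=E$. Add *write letters* $b\in\{-1,1\}^d$, which act by $x\mapsto Px+b$. Starting from $[0,1)^d$, write letters keep the state in a fixed ball. Include all values of $\lfloor Ex\rfloor$ on this ball among the letters $z$. After a write letter, let the readout predict a uniform write letter.

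Build the sequence along the trajectory from $x_0=0$. Round $i$ consists of $Ki$ independent uniform write letters followed by $i$ blocks, each of which maps $x$ to $Ex-\lfloor Ex\rfloor$. The states are bounded. By time $n$, there have been $o(n)$ rounds and $n/(K+m)+o(n)$ blocks. Therefore
$$\limsup_n\mathcal L_n\le\frac{Kd\log2+d\log2}{K+m}-\log(1-\eta).$$

Condition on everything before round $i$, and let $1\le j\le i$. If two states $x,x'$ at the end of the write phase produce the same first $j$ blocks, then $|E^j(x-x')|\le\sqrt d$. Since $\|E^j\|\ge e^{\lambda j}$, their components along a top right singular vector of $E^j$ differ by at most $\sqrt d\,e^{-\lambda j}$. By Lemma A.2 and $K>K_0\lambda$, any $j$ given blocks have conditional probability at most $(\sqrt d\,e^{-\lambda j})^\alpha$.

Multiply these bounds over the rounds. Applying Lemma A.1 to the write times and the block times separately gives, almost surely and for all $k$,
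$$\liminf_n\mathcal M_n^k\ge\frac{Kd\log2+\alpha\lambda}{K+m}.$$
So the advantage is positive for small $\eta$.

Finally, feed the same sequence from another initial state. By (7), round $i$ shrinks the difference between the two trajectories by a factor of at least $2^i$. Within a round, the difference grows by at most a fixed factor. It therefore tends to zero. Since the smoothed readout is continuous and bounded away from zero, the advantage is unchanged. $\square$

### 5.2 Proofs for unbounded states and greedy prediction

Consider a linear network. Let $\Gamma(t)$ be the supremum of the norms of products of $t$ matrices from any one of the sets $\mathcal A_l$, with $\Gamma(0)=1$. Unrolling (2) gives
$$|x_t^l|\le\Gamma(t)|x_0^l|+\sum_{s=1}^t\Gamma(t-s)\,|b^l(x_s^{<l},u_s)|.\tag{8}$$
Suppose two trajectories with the same input stay in the ball of radius $R$, on which the gates are $\kappa_R$-Lipschitz. Their difference $\Delta_t$ satisfies
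$$|\Delta_t^l|\le\Gamma(t)|\Delta_0^l|+\kappa_R(1+R)\sum_{s=1}^t\Gamma(t-s)\,|\Delta_s^{<l}|.\tag{9}$$

*Proof of Theorem 3.6.* Each $\mathcal A_l$ has a common block-triangular form with irreducible diagonal blocks. A bounded irreducible set with $\rho\le1$ has bounded products [12]. Hence $\Gamma$ grows at most polynomially.

Let $R\ge2$ bound all states reachable in at most $2n$ steps. By (8) and induction over the layers, $R$ can be taken polynomial in $n$. If the reachable states are bounded, it can be taken constant. By (9) and induction, two states reachable in at most $n$ steps satisfy $|\Delta_t|\le(kR)^{C_1}|\Delta_0|$ during any further $k$ steps with a common input.

The map $\log\circ\,\mathrm{softmax}$ is Lipschitz. So there is a constant $C_2$ such that, if $|\Delta_0|\le\delta:=(kR)^{-C_2}$ and the initial contexts agree, the total losses of the two trajectories over at most $k$ steps differ by at most one.

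Choose a $\delta$-net of size at most $(3R/\delta)^d$ inside the set of states reachable in at most $n$ steps. Starting the network at a net point with a context in $\mathcal U^p$ defines a distribution on $\mathcal U^k$. Let $Q$ be the uniform mixture of these distributions. The log-loss of a uniform mixture exceeds that of any component by at most the logarithm of the number of components [9]. Hence, on every block of at most $k$ consecutive symbols of $u_1^n$, the total loss of $Q$ exceeds that of the network by at most $C_3\log(kR)$.

For $0\le i<k$, restart $Q$ at time zero and at all times congruent to $i$ modulo $k$. This uses at most $3n/k$ blocks, so the average loss is at most $\mathcal L_n+3C_3\log(kR)/k$. The mean of these $k$ predictors at time $t$ is
$$\frac1k\sum_{j=0}^{k-1}Q\big(\,\cdot\mid u^t_{t-\min\{j,t\}+1}\big),$$
where $Q(\,\cdot\mid w)$ is the law of the letter following the prefix $w$. This is a Markov predictor of order $k$. By convexity of the log-loss, it obeys the same bound. $\square$

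*Proof of Theorem 3.7.* Now $\Gamma$ decays exponentially. By (8), trajectories that start in a bounded set stay in a bounded set. Fix letters $a\ne a'$. For a word $w$ of length $|w|\ge p$, let $G_w(x)$ be the value of $g_a-g_{a'}$ after feeding $w$ from the state $x$. Each $G_w$ is definable. By (9), its Lipschitz constant on any fixed ball tends to zero as $|w|\to\infty$.

We use $C^1$ cell decomposition [11, Chapter 7]. Given finitely many definable sets and functions, it partitions $\mathbb R^d$ into finitely many connected definable $C^1$ submanifolds, called cells. Each given set is a union of cells, and each given function is $C^1$ on every cell.

Choose successively finer decompositions $\mathcal D_m$ for the functions $G_w$ and the sets $\{G_w=G_{w'}\}$ with $|w|,|w'|\le m$. The restriction of such a $G_w$ to a cell has finitely many critical values. Indeed, its critical set is definable and splits into finitely many cells, on each of which $G_w$ is constant. Let $B$ be the countable set of all these critical values, over all $m$ and all pairs $a\ne a'$.

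We claim that if $G_w(x)=\tau$ for one state $x$ and infinitely many words $w$, then $\tau\in B$. Let $\mathcal C_m$ be the cell of $\mathcal D_m$ containing $x$. These cells are nested, so their dimension is eventually constant. From then on, they have the same tangent space $T$ at $x$.

Fix one word $w_0$ with $G_{w_0}(x)=\tau$. Any longer word $w$ with $G_w(x)=\tau$ satisfies $G_w=G_{w_0}$ on $\mathcal C_{|w|}$. For long $w$, the differential of $G_{w_0}$ on $T$ is thus bounded by the Lipschitz constant of $G_w$ near $x$. Letting $|w|\to\infty$ shows that this differential vanishes. So $\tau$ is a critical value, which proves the claim.

Let $\beta$ be as in the theorem, and let $\mu\in\mathcal S$. Suppose two biased logits were equal at time zero with positive $\mu$-probability. By Poincaré recurrence, with positive probability they would be equal at infinitely many positive times. Then $G_w(X_0)=\beta_{a'}-\beta_a$ for infinitely many words $w=U_1^t$, contrary to the claim. Hence ties have probability zero under every $\mu\in\mathcal S$.

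Compare the greedy predictor with the continuous readout $y^{(j)}=\mathrm{softmax}(j(g+\beta))$, whose advantage is non-positive by Theorem 3.1. At each step, their errors differ by at most $1-\max_ay^{(j)}(a)$. This function is continuous, is non-increasing in $j$, and tends to zero away from ties. By Dini's theorem, its expectation tends to zero uniformly on the compact set $\mathcal S$. Letting $j\to\infty$ shows that the greedy predictor has $\mathrm{Adv}\le0$. $\square$

## 6 Conclusion

With bounded states and a continuous readout, long memory alone gives a recurrent network no long-run advantage over n-grams. An advantage requires the network to magnify small differences between states, and the rate of magnification bounds its size. For architectures with additive inputs, this yields an exact formula and a threshold at joint spectral radius one.

These results concern exact arithmetic and attainable loss. They do not address the number of parameters or samples that a Markov predictor needs. Two questions remain open. For GRU and LSTM layers, we prove the upper bound but no matching formula. For $\rho=1$, our examples show that unbounded states or greedy readouts can produce an advantage, but we do not classify the sets of matrices for which this happens.

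## A Lemmas from probability

The first lemma is a form of the method of types. Losses are non-negative, so its bounds for disjoint sets of times can be added to bound $\mathcal M_n^k$ from below.

**Lemma A.1.** *Let $T$ be the set of all positive integers or a deterministic union of disjoint intervals whose lengths tend to infinity, and let $T_n=T\cap[1,n]$. Let $U$ be a random sequence with*
$$\max_v\ \mathbb P\big((U_t)_{t\in T_n}=v\big)\le e^{-cn+o(n)}.$$
*Then almost surely, for every $k$, the smallest total log-loss of a Markov predictor of order $k$ on the symbols $(U_t)_{t\in T_n}$ is at least $cn-o(n)$.*

*Proof.* Discard the first $k$ times of each interval, which are $o(n)$ times in total. The remaining loss depends only on $v=(U_t)_{t\in T_n}$. Its infimum is the loss of the empirical transition frequencies, for which there are at most $(n+1)^{|\mathcal U|^{k+1}}$ possibilities.

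Each possibility, completed by uniform predictions at the discarded times, defines a probability distribution on the words $v$. Hence at most $e^{c'n+o(n)}$ words admit a loss below $c'n$. For $c'<c$, their probability is summable in $n$, and the Borel–Cantelli lemma applies. $\square$

The second lemma is a standard non-concentration estimate for self-affine measures, in the form we need.

**Lemma A.2.** *Let $P\in\mathbb R^{d\times d}$ be invertible with $\mathrm{spr}(P)<1$. Let $S_n=\sum_{j<n}P^jB_j$, where $B_0,B_1,\dots$ are independent and uniform on $\{-1,1\}^d$. There are $\alpha,K_0>0$ such that*
$$\mathbb P(\langle e,S_n\rangle\in I)\le\varepsilon^\alpha$$
*for every unit vector $e$, every interval $I$ of length $\varepsilon\in(0,1]$, and every $n>K_0\log(1/\varepsilon)$.*

*Proof.* Choose $M$ with $\sum_{i\ge1}\|P^{iM}\|\le1/(4\sqrt d)$. Let $\gamma\in(0,1)$ be the smallest singular value of $P^M$. The vectors $e_j=(P^{jM})^\top e$ satisfy $|e_j|\ge\gamma^j$. Put $K_0=M/\log(1/\gamma)$.

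Condition on all $B_i$ whose index is not a multiple of $M$, and reveal $B_0,B_M,B_{2M},\dots$ in turn. Consider any $j$ with $\gamma^j\ge\varepsilon$, so that $jM<n$. The contributions of the two values $B_{jM}=\pm\,\mathrm{sign}(e_j)$ to $\langle e,S_n\rangle$ differ by at least $2|e_j|$. The variables revealed later contribute at most $|e_j|/4$ in absolute value. At least one of the two values therefore rules out $\langle e,S_n\rangle\in I$.

There are at least $\log\varepsilon/\log\gamma$ such indices $j$, and each reduces the probability by the factor $1-2^{-d}$. The claim follows with $\alpha=\log(1-2^{-d})/\log\gamma$. $\square$
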